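# How Many Sources Must Stay On? Worst-Case On-Off Pre-Coding and the Condition Number of the Sparsity Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensing/communication scheme of Feizi and Médard lets most of $N$ sources stay silent when every row submatrix of the sparsity basis, of a prescribed size $m$, satisfies the restricted eigenvalue (RE) condition. We study how small $m$ can be when the condition is required for all supports of size $k$, where $2\le k\le N/2$. Every real basis with condition number at most $\kappa$ needs
$$m\ge \tfrac1{40}N^{2/3}k^{1/3}\kappa^{-4/9}.$$
Below this value, $\ell_1$ decoding fails for some set of active sources, even without noise. When $N$ is a power of two and $\kappa\le (N/k)^{3/2-\eta}$ for a fixed $\eta>0$, we construct bases that attain the bound up to a power of $\log(N/k)$. In particular, orthonormal bases need order $N^{2/3}$ active sources even for 2-sparse signals. The usual compressive sensing count needs a condition number of order $(N/k)^{3/2}$, up to logarithms.

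## I. Introduction

The simplest way to save the power of a sensor is to switch it off. Feizi and Médard [1] use this in a joint source-channel-network coding scheme. At each time, the values of $N$ sources form a vector $\Psi x$, where $\Psi$ is an $N\times N$ matrix and $x$ is $k$-sparse. Some sources transmit, the network mixes their values linearly, and each receiver runs an $\ell_1$ decoder.

The power saving in [1] rests on a hypothesis about $\Psi$: all of its row submatrices of a given size satisfy the RE condition. It then does not matter which sources are on. The hypothesis is attractive, since the active set may be dictated by batteries, failures or an adversary. However, [1] does not determine how small the submatrices can be. Compressive sensing suggests about $k\log(N/k)$ rows.

We show that the answer is governed by the condition number $\kappa$ of $\Psi$. For $k\ge2$, $N$ a power of two and $\kappa\le(N/k)^{3/2-\eta}$, the least possible number of rows is
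$$N^{2/3}k^{1/3}\kappa^{-4/9}$$
up to logarithmic factors. The lower bound holds for all $N$ and $\kappa$, applies to every basis, and loses no logarithm. The matching bases need polynomially fewer active sources than a Gaussian matrix once $\kappa$ is a positive power of $N/k$.

The main observation is that there are two ways to choose a bad active set. If the normalized rows are far from linearly dependent, one takes the rows on which a sparse vector is smallest, and perturbs the vector until they vanish. If the normalized rows have small spectral norm, one starts from a larger pool of small rows and extracts a well-conditioned part. Resisting both choices forces a large condition number. Our bases resist both by clustering the sources at several scales.

Section II reviews earlier work and the tools we use. Section III states the results and describes the construction. Section IV contains the proofs, and Section V concludes.

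## II. Compressive Sensing Background

All matrices are real, and $\log$ is to base two. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A_R$ for the rows of $A$ indexed by $R$. We put $\sigma_{\min}(A)=\min_{\|v\|_2=1}\|A^Tv\|_2$, which cannot decrease when rows are deleted. The letter $g$ denotes a standard Gaussian vector. Positive constants $c,C$ depend only on their subscripts.

Fix $\alpha\ge1$. For $S\subseteq[N]$, let
$$\mathcal C(S;\alpha)=\{x\in\mathbb R^N:\|x_{S^c}\|_1\le\alpha\|x_S\|_1\}.$$

**Definition 1** ([2]). A matrix $A\in\mathbb R^{m\times N}$ satisfies the *RE condition of order $k$* with parameter $\gamma>0$ if
$$\tfrac1m\|Ax\|_2^2\ge\gamma\|x\|_2^2$$
whenever $x\in\mathcal C(S;\alpha)$ and $|S|\le k$.

Suppose that $A$ has a nonzero null vector $v\in\mathcal C(S;1)$ with $|S|\le k$. Then the RE condition fails for every $\gamma>0$. Moreover, $v_S$ and $-v_{S^c}$ give the same measurements, so the $k$-sparse vector $v_S$ is not the unique solution of least $\ell_1$ norm [3, Ch. 4]. No processing of the measurements by a network separates these two vectors.

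For an orthonormal basis with entries $O(N^{-1/2})$, a *random* set of $k\,\mathrm{polylog}(N)$ rows permits recovery [4]. Earlier work on *arbitrary* sets of rows mostly concerns random matrices. Davenport, Laska, Boufounos and Baraniuk [5] show that these tolerate a limited number of adversarial erasures, a property called democracy. Voroninski and Xu [6] allow half of the rows of a Gaussian matrix to be erased. Han and Xu [7] allow any fraction. In our notation, they obtain a lower isometry constant of order $(m/N)^2$ on sparse vectors when $m^3\gtrsim N^2k\log(N/k)$. Fickus and Mixon [8] study erasures for frames, without sparsity.

A cubic law also appears for Gaussian hyperplane tessellations [9], [10]; see [11] for related lower bounds in one-bit sensing. The closest predecessor of our lower bound is due to Dirksen, Mendelson and Stollenwerk [10]. They select the hyperplanes nearest to a point and cross all of them by a small perturbation, using the Dvoretzky–Milman theorem for a Gaussian matrix. We use the same select-and-perturb idea. Our contributions are the bound for arbitrary bases, its dependence on $\kappa$, and the matching construction.

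We need three published results.

* **Restricted invertibility** ([12], in the form of [13]). If $A$ has $r$ rows of unit norm, then some $\lfloor r/(4\|A\|^2)\rfloor$ of them form a matrix with $\sigma_{\min}\ge1/2$.
* **Concentration on the sphere** ([14, Sec. 5.1]). If $z$ is uniform on the unit sphere of $\mathbb R^n$ and $f$ is 1-Lipschitz, then $\Pr(|f(z)-\mathbb Ef(z)|>t)\le2e^{-cnt^2}$.
* **Talagrand's comparison inequality** ([14, Sec. 8.6]). Let $(X_x)$ be a process indexed by a bounded set $K\subset\mathbb R^N$. Suppose that $\Pr(|X_x-X_{x'}|>t\|x-x'\|_2)\le2e^{-ct^2}$ for all $x,x'\in K$ and $t>0$. Then, for any $x_0\in K$,
$$\mathbb E\sup_{x\in K}|X_x-X_{x_0}|\le C\,\mathbb E\sup_{x\in K}\langle g,x\rangle.$$

## III. Main Results

We begin with two lemmas. We then define the quantity of interest, state the lower bound, and give the construction. Throughout, $2\le k\le N/2$ and $\rho=N/k$.

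### A. Background Results

The first lemma finds a sparse vector that is small on many rows of a given matrix.

**Lemma 2 (Small Rows Lemma).** *Let $a_1,\dots,a_n\in\mathbb R^N$ satisfy $\sum_i\|a_i\|_2^2\le n$. Let $r\le n/2$ be a positive integer, and put $k'=\lfloor k/2\rfloor$. There is a $k$-sparse vector $x$, with $\|x\|_2^2=k'$ and $\|x\|_1\ge k'$, such that*
$$|\langle a_i,x\rangle|\le2\pi\,\frac rn\sqrt{\frac{k'}N}$$
*for at least $r$ indices $i$.*

Every unit vector in the cones of Definition 1 belongs to
$$\mathcal K=\{x:\|x\|_2=1,\ \|x\|_1\le(1+\alpha)\sqrt k\}.$$
The second lemma is a version of Gordon's escape theorem [15]. Its proof uses a symmetry argument of Schechtman [16].

**Lemma 3 (Escape Lemma).** *For every 1-Lipschitz function $F:\mathbb R^N\to\mathbb R$, there is an orthogonal matrix $U$ such that*
$$\inf_{x\in\mathcal K}F(\sqrt N\,Ux)\ge\mathbb EF(g)-C_\alpha\sqrt{k\log\rho}.$$

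### B. The Problem Setup and Notations

**Definition 4.** A matrix $\Psi\in\mathbb R^{N\times N}$ is *$(m,k)$-hereditary* with parameter $\gamma>0$ if every $\Psi_R$ with $|R|=m$ satisfies the RE condition of order $k$ with parameter $\gamma$. Let $m^*(N,k,\kappa)$ be the least $m$ for which some invertible $\Psi$ with $\|\Psi\|\|\Psi^{-1}\|\le\kappa$ is $(m,k)$-hereditary.

The identity matrix shows that $m^*\le N$. In [1], the condition is worded for a support $S$ and submatrices with $|S|$ rows, and it is then applied to the rows of the active sources. We require all supports, because the receiver does not know $S$. We also let the number of rows vary. Our $m$ corresponds to $m_2$ in [1].

### C. A Lower Bound for Every Basis

**Theorem 5.**

*(a) Let $\Psi$ have condition number at most $\kappa$, and suppose that*
$$m<\max\left\{2k,\ \tfrac1{40}N^{2/3}k^{1/3}\kappa^{-4/9}\right\}.\tag{1}$$
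*Then some $\Psi_R$ with $|R|=m$ has a nonzero null vector in a cone $\mathcal C(S;1)$ with $|S|\le k$. Hence $m^*(N,k,\kappa)$ is at least the right side of (1).*

*(b) If $\|\Psi\|_F=N$, $m\le N/2$, and $\Psi$ is $(m,k)$-hereditary with parameter $\gamma$, then $\gamma\le4\pi^2(m/N)^2$.*

The normalization in (b) says that the entries of $\Psi$ have mean square one.

### D. A Hierarchical Sparsity Basis

Let $2\le B\le M\le N$ be powers of two. Put
$$q=N/M,\qquad \mu=\log M,\qquad h=\lceil\mu/\log B\rceil.$$
Define $D_0=1$ and $D_i=M/B^{h-i}$ for $1\le i\le h$. The integers $b_i=D_{i+1}/D_i$ lie in $[2,B]$, and $D_{h-1}=M/B$.

**Algorithm 6.** The basis is built in four steps.

* **Step 1 (Clustering):** Place the sources at the leaves of $q$ trees.
* **Step 2 (Tree Transform):** Form a matrix $T$ that assigns an offset to each cluster.
* **Step 3 (Spreading):** Form a permuted block Hadamard matrix $\Pi H$.
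* **Step 4 (Mixing):** Add a weighted rotation and apply $T$.

We now specify each step.

**Step 1 (Clustering).** The leaves have level $0$ and the roots have level $h$. Each node of level $i+1$ has $b_i$ children, so a node of level $i$ has $D_i$ leaves. One child of each internal node is designated as *first*. Let $\mathcal I$ consist of the roots and all non-first children. Then $|\mathcal I|=N$, and we identify $\mathbb R^{\mathcal I}$ with $\mathbb R^N$.

**Step 2 (Tree Transform).** Let $O_b$ be the Householder reflection of $\mathbb R^b$ that exchanges $e_1$ and $\mathbf 1/\sqrt b$. For $y\in\mathbb R^{\mathcal I}$ and a node with children $w_1,\dots,w_b$, where $w_1$ is first, define
$$(\hat y_{w_1},\dots,\hat y_{w_b})^T=O_b\,(0,y_{w_2},\dots,y_{w_b})^T.$$
These offsets have three properties.

* (P1) They sum to zero, and their sum of squares is $\sum_{j\ge2}y_{w_j}^2$.
* (P2) The difference $\hat y_{w_j}-y_{w_j}$ is the same for all $j\ge2$.
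* (P3) Each has absolute value at most $\sum_{j\ge2}|y_{w_j}|$.

Properties (P1) and (P3) follow from orthogonality. Property (P2) holds because $O_b$ changes every vector by a multiple of $e_1-\mathbf 1/\sqrt b$.

Writing $\ell_i$ for the level-$i$ ancestor of a leaf $\ell$, set
$$(Ty)_\ell=\frac{D_{h-1}}{\sqrt B}\,y_{\ell_h}+\sum_{i=0}^{h-1}D_i\,\hat y_{\ell_i}.\tag{2}$$

**Step 3 (Spreading).** Let $H$ be block diagonal, with $q$ orthogonal $M\times M$ Hadamard blocks whose entries are $\pm M^{-1/2}$. Such blocks are used as a preconditioner in [17]. A permutation matrix $\Pi$ assigns the rows of $H$ to the elements of $\mathcal I$. Let $\beta(a)\in[q]$ be the block containing the row assigned to $a$.

**Step 4 (Mixing).** Let $\Lambda$ be diagonal, with entry $b_i$ at nodes of level $i<h$ and entry $0$ at the roots. For an orthogonal matrix $U$, define
$$\Psi=\sqrt N\;T\,(2B\,\Pi H+\Lambda U).\tag{3}$$

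The Hadamard term dominates in spectral norm and keeps the last factor well conditioned. However, a vector of small $\ell_1$ norm can excite only a few of its blocks strongly. For such vectors, the rotation controls the number of small source values.

**Theorem 7.** *There is a constant $K_\alpha\ge1$ with the following property. Suppose that $MB^2\le\rho/(K_\alpha\log\rho)$ and that*
$$m=2(40\log M)^h\,N/M$$
*is at most $N$. Then $\Pi$ and $U$ can be chosen so that the matrix (3) is $(m,k)$-hereditary and has condition number at most $3(M/B)^{3/2}$. After scaling to $\|\Psi\|_F=N$, its parameter is at least $1/(24M^2)$.*

A suitable choice of $M$ and $B$ matches Theorem 5.

**Theorem 8.**

*(a) For every $N$,*
$$m^*(N,k,1)\le C_\alpha(N^2k\log\rho)^{1/3}.$$

*(b) Let $N$ be a power of two, $0<\eta\le1$ and $1\le\kappa\le\rho^{3/2-\eta}$. Then*
$$\frac1{40}\le\frac{m^*(N,k,\kappa)}{N^{2/3}k^{1/3}\kappa^{-4/9}}\le C_{\alpha,\eta}(\log\rho)^{3+5/\eta}.$$

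Part (a) is the analogue, for a random rotation, of the Gaussian estimates in [7] and [9]. We include it to cover bounded $\kappa$.

*Remarks:*

* **The exponent is determined for every polynomial condition number.** Fix $a\ge0$, and let $\rho\to\infty$ with $N$ a power of two. Then
$$m^*(N,k,\rho^a)=k\,\rho^{\max\{2/3-4a/9,\;0\}+o(1)}.$$
For $a\ge3/2$, this follows from $m^*\ge2k$ and monotonicity in $\kappa$, by taking $\eta$ arbitrarily small.

* **The usual count requires an ill-conditioned basis.** If $m=O(k\log\rho)$, then (1) forces $\kappa=\Omega(\rho^{3/2}/\log^{9/4}\rho)$.

* **Gaussian bases are not optimal.** After its rows are normalized, an $N\times N$ Gaussian matrix has squared spectral norm at most $5$, with probability tending to one. By inequality (4) below, it needs $m=\Omega(N^{2/3}k^{1/3})$. The bases of Theorem 8(b) improve on this by $\kappa^{4/9}$, up to logarithms.

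* **The RE parameter is also nearly optimal.** In Theorem 7,
$$\gamma\ge\frac{(m/N)^2}{96(40\log M)^{2h}}.$$
For bounded $h$, this matches Theorem 5(b) up to logarithms.

* **The lower bound concerns arbitrary active sets.** The scheme of [1] draws its active set at random, although its hypothesis covers all sets. Theorem 5 limits that hypothesis and any worst-case guarantee for $\ell_1$ decoding. It does not exclude recovery from most small sets, as in [4].

## IV. Proofs

### A. Proof of Lemma 2

Choose two disjoint sets of $k'$ coordinates uniformly at random. Let $x'$ and $x''$ carry independent random signs on these sets. Put
$$p_i^2=\langle a_i,x'\rangle^2+\langle a_i,x''\rangle^2.$$
Then $\mathbb E\sum_ip_i^2\le2nk'/N$. Fix a choice with $\sum_ip_i^2\le2nk'/N$. At least $n/2$ indices satisfy $p_i\le2\sqrt{k'/N}$.

Let $x=x'\cos\theta+x''\sin\theta$, with $\theta$ uniform on $[0,2\pi)$. This vector always has the required sparsity and norms. Also, $\langle a_i,x\rangle=p_i\sin(\theta-\theta_i)$ for some fixed $\theta_i$.

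With probability $2r/n$, the angle $\theta-\theta_i$ is within $\pi r/n$ of a multiple of $\pi$. In that case $|\langle a_i,x\rangle|\le p_i\pi r/n$. The expected number of indices satisfying the claimed bound is therefore at least $r$, so some $\theta$ works. ∎

### B. Proof of Lemma 3

Let $U$ be a uniformly random orthogonal matrix, and put $X_x=F(\sqrt N\,Ux)$. For unit vectors $x,x'$, the vectors $u=(x+x')/2$ and $v=(x-x')/2$ are orthogonal. Given $Uu$, the vector $Uv$ is uniform on the sphere of radius $\|v\|_2$ in a subspace of dimension at least $N-1$.

The difference
$$X_x-X_{x'}=F(\sqrt N(Uu+Uv))-F(\sqrt N(Uu-Uv))$$
is an odd, $2\sqrt N$-Lipschitz function of $Uv$. Its conditional mean is thus zero, and concentration on the sphere gives the hypothesis of Talagrand's inequality.

For $x\in\mathcal K$ and $\tau=\sqrt{2\ln\rho}$,
$$\langle g,x\rangle\le\tau\|x\|_1+\Big(\sum_j(|g_j|-\tau)_+^2\Big)^{1/2}.$$
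Since $\mathbb E(|g_j|-\tau)_+^2\le e^{-\tau^2/2}=k/N$, we get $\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle\le C_\alpha\sqrt{k\log\rho}$.

Finally, for fixed $x_0\in\mathcal K$, the vector $Ux_0$ has the law of $g/\|g\|_2$. Hence
$$\mathbb EX_{x_0}\ge\mathbb EF(g)-\mathbb E\big|\|g\|_2-\sqrt N\big|\ge\mathbb EF(g)-\sqrt2.$$
Talagrand's inequality now gives the claimed bound in expectation over $U$, and therefore for some $U$. ∎

### C. Proof of Theorem 5

For (b), apply Lemma 2 to the rows of $\Psi/\sqrt N$, with $n=N$ and $r=m$. It gives a nonzero $k$-sparse $x$ such that $m$ entries of $\Psi x$ have absolute value at most $2\pi(m/N)\|x\|_2$.

For (a), suppose that no $m$-row submatrix has a null vector of the stated kind. Then $m\ge2k$. Otherwise there would be a nonzero $2k$-sparse null vector, and we could take $S$ to index its $k$ largest entries.

*Claim.* Let $A$ consist of $n\ge N/2$ rows of $\Psi$, each rescaled to unit norm, and let $\nu\ge1$. If either $\sigma_{\min}(A)\ge1/\nu$ or $\|A\|^2\le\nu$, then
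$$m\ge\tfrac1{40}\,(kN^2/\nu^2)^{1/3}.\tag{4}$$

If $m>N/(20\nu)$, then $m^3\ge2km^2\ge kN^2/(200\nu^2)$, which implies (4). So assume that $5\nu m\le N/4$.

If $\sigma_{\min}(A)\ge1/\nu$, apply Lemma 2 with $r=m$. We obtain $x$ and a set $R$ of $m$ rows with
$$\|A_Rx\|_\infty\le4\pi\frac mN\sqrt{\frac{k'}N},\qquad\sigma_{\min}(A_R)\ge\frac1\nu.$$

If $\|A\|^2\le\nu$, apply Lemma 2 with $r=\lceil4\nu m\rceil\le5\nu m$. Then apply restricted invertibility to the $r$ selected rows. We obtain $x$ and a set $R$ of $m$ rows with
$$\|A_Rx\|_\infty\le20\pi\nu\frac mN\sqrt{\frac{k'}N},\qquad\sigma_{\min}(A_R)\ge\frac12.$$

In either case, let $z$ be the solution of $A_Rz=A_Rx$ with least Euclidean norm. Then
$$\|z\|_1\le\sqrt N\,\frac{\sqrt m\,\|A_Rx\|_\infty}{\sigma_{\min}(A_R)}\le\frac{40\pi\nu\,m^{3/2}\sqrt{k'}}{N}.\tag{5}$$
The vector $x-z$ is in the null space of $\Psi_R$. Let $S$ be the support of $x$. If $\|z\|_1<k'$, then
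$$\|(x-z)_S\|_1\ge k'-\|z_S\|_1>\|z_{S^c}\|_1=\|(x-z)_{S^c}\|_1,$$
contrary to our assumption. Thus $\|z\|_1\ge k'$, and (5) gives $m^3\ge k'N^2/(40\pi\nu)^2$. Since $k'\ge k/3$ and $3\pi^2<40$, the claim follows.

Now scale $\Psi$ so that its singular values lie in $[1,\kappa]$, and take $\nu=\kappa^{2/3}$. If at least half of the rows have norm at most $\nu$, their normalized matrix satisfies $\sigma_{\min}(A)\ge1/\nu$. Otherwise, at least half have norm greater than $\nu$, and their normalized matrix satisfies $\|A\|^2\le\kappa^2/\nu^2=\nu$. In both cases (4) holds with $\nu^2=\kappa^{4/3}$, so (1) is false. ∎

### D. Proof of Theorem 7

Let $\mathcal T$ be the set of vectors $t\in\mathbb Z_{\ge0}^q$ with $\sum_jt_j\le2q$. Then $|\mathcal T|=\binom{3q}q\le8^q$. Call $s\in\mathbb R^{\mathcal I}$ *admissible* if there is $t\in\mathcal T$ with $|s_a|\le t_{\beta(a)}$ for all $a$. The main step is the following count.

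**Lemma 9.** *Let $\Pi$ be uniformly random and independent of $g\in\mathbb R^{\mathcal I}$. With probability at least $1/2$, the following holds. For every admissible $s$ and every $y$ with $\|y-g\|_2\le\sqrt q/B$, at most $(40\mu)^hq$ entries of $T(s+\Lambda y)$ lie in $[-1,1]$.*

*Proof.* Put $L=14\mu$, and note that $h\le\mu$. Write $a\preceq w$ if $a$ is $w$ or a descendant of $w$. Let $\operatorname{lev}(a)$ denote the level of $a$.

*1) Random intervals rarely overlap.* Fix $t\in\mathcal T$ and a level $i<h$. For each non-first child $w$ of level $i$, define
$$r_w=5\mu D_i+\sum_{a\in\mathcal I,\ a\preceq w}D_{\operatorname{lev}(a)}\,t_{\beta(a)}.\tag{6}$$
Let $J_w$ be the closed interval with center $D_{i+1}g_w$ and radius $r_w$. For a node $u$ of level $i+1$, let $d_u$ be the largest number of intervals of its non-first children that share a point. Set
$$X_i(t)=\sum_{\operatorname{lev}(u)=i+1}(d_u-L)_+.$$

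Condition on $\Pi$. The maximum defining $d_u$ is attained at the left endpoint of one of at most $B$ intervals. Given the position of a specified interval, each other $J_w$ contains its left endpoint independently, with probability at most $r_w/D_{i+1}$. Therefore
$$\mathbb E_g2^{d_u}\le2B\prod_w\Big(1+\frac{r_w}{D_{i+1}}\Big),$$
where $w$ runs over the non-first children of $u$. The variables $d_u$ on one level are conditionally independent, and $2^{(d-L)_+}\le1+2^{d-L}$. Hence
$$\mathbb E_g2^{X_i(t)}\le\prod_u\Big[1+2^{1-L}B\prod_w\Big(1+\frac{r_w}{D_{i+1}}\Big)\Big].\tag{7}$$

Distinct nodes of level $i$ have disjoint subtrees. So the right side of (7) is a multilinear polynomial, with nonnegative coefficients, in the variables $\tau_a=t_{\beta(a)}$, $a\in\mathcal I$. These variables form a uniformly random permutation of $N$ nonnegative numbers whose mean is at most $2$. By Maclaurin's inequality for elementary symmetric means, a product of $j$ of them, with distinct indices, has expectation at most $2^j$. We may therefore bound the expectation of (7) over $\Pi$ by setting every $\tau_a$ equal to $2$.

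Each level of the subtree of $w$ then contributes at most $2D_i$ to the sum in (6). Thus $r_w\le7\mu D_i$, and the inner product in (7) is at most $e^{7\mu}\le M^{11}$. Since $2^{1-L}BM^{11}\le1/M$, we obtain
$$\mathbb E\,2^{X_i(t)}\le(1+1/M)^N\le e^q.$$
By Markov's inequality and a union bound,
$$X_i(t)\le Lq\quad\text{for all }t\in\mathcal T\text{ and }i<h,\tag{8}$$
except with probability at most $h(8e)^q2^{-Lq}\le1/4$.

*2) Few offsets are exceptional.* Each $\hat g_w$ is a centered Gaussian of variance at most one. As $\mu$ is a positive integer, $\Pr(|\hat g_w|>\mu)\le2^{-\mu}=1/M$. There are fewer than $2N$ non-root nodes. So, with probability at least $3/4$, at most $8q$ of them have $|\hat g_w|>\mu$.

Assume that this event and (8) both hold. Fix $s$ and $y$ as in the lemma, and let $t$ witness the admissibility of $s$. Call a non-root node $w$ *exceptional* if
$$|\hat g_w|>\mu\quad\text{or}\quad|\hat y_w-\hat g_w|>1/B.$$
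By (P1), $\sum_w(\hat y_w-\hat g_w)^2\le q/B^2$. Hence at most $9q$ nodes are exceptional.

*3) Counting the small entries.* By (2), the vector $v=T(s+\Lambda y)$ has entries
$$v_\ell=\frac{D_{h-1}}{\sqrt B}\,s_{\ell_h}+\sum_{j=0}^{h-1}\big(D_j\hat s_{\ell_j}+D_{j+1}\hat y_{\ell_j}\big).\tag{9}$$
Mark every leaf with $|v_\ell|\le1$, together with all its ancestors. Let $n_i$ be the number of marked nodes of level $i$, so that $n_h\le q$.

Call a marked node $w$ of level $i<h$ *regular* if it is not a first child and no node $a\preceq w$ is exceptional. At most $n_{i+1}+9q$ marked nodes of level $i$ are not regular.

Let $w$ be regular, with parent $u$ and a marked leaf $\ell\preceq w$. In (9), the root term and the terms with $j>i$ depend only on $u$. By (P2), so do $\hat s_w-s_w$ and $\hat g_w-g_w$. Thus there is a number $z_u$, common to all regular children of $u$, such that
$$
\begin{aligned}
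v_\ell={}&D_{i+1}g_w-z_u+D_{i+1}(\hat y_w-\hat g_w)\\
&+\sum_{j<i}D_{j+1}\hat y_{\ell_j}+\Big(D_is_w+\sum_{j<i}D_j\hat s_{\ell_j}\Big).
\end{aligned}
$$
We have $|v_\ell|\le1\le D_i$. Regularity gives
$$D_{i+1}|\hat y_w-\hat g_w|\le D_i,\qquad\sum_{j<i}D_{j+1}|\hat y_{\ell_j}|\le2D_i\big(\mu+\tfrac12\big).$$
By (P3), the absolute value of the expression in large parentheses is at most the sum in (6). Since $2\mu+3\le5\mu$, it follows that $|D_{i+1}g_w-z_u|\le r_w$. That is, $z_u\in J_w$.

So a marked node $u$ has at most $d_u\le L+(d_u-L)_+$ regular children. Using (8),
$$n_i\le(L+1)n_{i+1}+(L+9)q\le40\mu\max\{n_{i+1},q\}.$$
Iterating from $n_h\le q$ gives $n_0\le(40\mu)^hq$. ∎

We now prove the theorem. By averaging, fix $\Pi$ so that the conclusion of Lemma 9 holds with probability at least $1/2$ over $g$. Let $Z$ be the set of all $y$ for which some admissible $s$ makes more than $m/2$ entries of $T(s+\Lambda y)$ lie in $[-1,1]$. The function
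$$F(y)=\min\{\operatorname{dist}(y,Z),\ \sqrt q/B\}$$
is 1-Lipschitz, and $\mathbb EF(g)\ge\sqrt q/(2B)$.

The hypothesis of the theorem says that $q\ge K_\alpha B^2k\log\rho$. For large enough $K_\alpha$, Lemma 3 provides $U$ such that $\sqrt N\,Ux\notin Z$ for every $x\in\mathcal K$.

Fix $x\in\mathcal K$, and split it into blocks $x^{(1)},\dots,x^{(q)}$ according to $H$. Put
$$s=2B\sqrt N\,\Pi Hx,\qquad t_j=\big\lceil2B\sqrt q\,\|x^{(j)}\|_1\big\rceil.$$
Then $|s_a|\le t_{\beta(a)}$. If $K_\alpha\ge4(1+\alpha)^2$, we also have
$$\sum_jt_j\le q+2B(1+\alpha)\sqrt{qk}\le2q,$$
so $s$ is admissible. Since $\Psi x=T(s+\Lambda\sqrt N\,Ux)$, at most $m/2$ entries of $\Psi x$ lie in $[-1,1]$. Hence
$$\tfrac1m\|\Psi_Rx\|_2^2\ge\tfrac12\qquad\text{whenever }|R|=m.\tag{10}$$

It remains to bound the singular values. By (P1), the $h+1$ terms of (2) are mutually orthogonal as functions of $\ell$, and
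$$\|Ty\|_2^2=D_{h-1}^3\sum_{\operatorname{lev}(a)=h}y_a^2+\sum_{i<h}D_i^3\sum_{a\in\mathcal I,\ \operatorname{lev}(a)=i}y_a^2.$$
So the singular values of $T$ lie in $[1,(M/B)^{3/2}]$. Since $\|\Lambda U\|\le B$, those of $2B\,\Pi H+\Lambda U$ lie in $[B,3B]$. The condition number of $\Psi$ is therefore at most $3(M/B)^{3/2}$.

The singular value $D_i^{3/2}$ of $T$ has multiplicity at most $N/D_i$. Thus $\|T\|_F^2\le\frac43N(M/B)^2$, and $\|\Psi\|_F^2\le12N^2M^2$. Scaling to $\|\Psi\|_F=N$ turns (10) into $\gamma\ge1/(24M^2)$. ∎

### E. Proof of Theorem 8

Since $m^*\le N$, there is nothing to prove whenever the value of $m$ chosen below exceeds $N$.

For (a), take $F(y)=\min_{|R|=m}\|y_R\|_2$, which is 1-Lipschitz. The expected number of coordinates with $|g_j|\le m/(4N)$ is at most $m/4$. With probability at least $1/2$, there are at most $m/2$ of them. Hence $\mathbb EF(g)\ge m^{3/2}/(12N)$.

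Let $m=\lceil C_\alpha(N^2k\log\rho)^{1/3}\rceil$, with $C_\alpha$ large. Lemma 3 gives an orthogonal $U$ with $F(\sqrt N\,Ux)\ge m^{3/2}/(24N)$ on $\mathcal K$. This matrix is $(m,k)$-hereditary.

For (b), the lower bound is Theorem 5. The upper bound follows from (a) if $\kappa<3$. It follows from $m^*\le N$ if $\rho$ is bounded in terms of $\alpha$ and $\eta$. So assume that $\kappa\ge3$ and that $\rho$ is large.

Let $D$ be the largest power of two with $D\le(\kappa/3)^{2/3}$. Let $B$ be the largest power of two with
$$DB^3\le\frac{\rho}{K_\alpha\log\rho},$$
and put $M=DB$. Since $D\le\rho^{1-2\eta/3}$, we have $B\ge\rho^{\eta/5}\ge2$ for large $\rho$. Therefore
$$h=1+\left\lceil\frac{\log D}{\log B}\right\rceil\le2+\frac5\eta,\qquad c_\alpha\,\kappa^{4/9}\Big(\frac\rho{\log\rho}\Big)^{1/3}\le M\le\rho.$$
Theorem 7 gives an $(m,k)$-hereditary matrix with condition number at most $3D^{3/2}\le\kappa$, where
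$$m=2(40\log M)^h\frac NM\le C_{\alpha,\eta}(\log\rho)^{3+5/\eta}\,N^{2/3}k^{1/3}\kappa^{-4/9}.$$
∎

## V. Conclusions

We studied the hypothesis under which the scheme of [1] can switch off an arbitrary set of sources. For real bases and $2\le k\le N/2$, we showed that

* every basis with condition number at most $\kappa$ needs $\Omega(N^{2/3}k^{1/3}\kappa^{-4/9})$ active sources;
* this number is attained up to logarithms when $N$ is a power of two and $\kappa\le(N/k)^{3/2-\eta}$;
* the hierarchical bases that attain it also have the best normalized RE parameter, $(m/N)^2$, up to logarithms.

The construction is probabilistic, and the exact logarithmic factors remain open. For orthonormal bases, the remaining gap is a factor of order $\log^{1/3}(N/k)$.
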